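\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\Risk{\mathcal{R}}

\begin{document}

\title{Non-parametric estimation of periodic time varying AR(1)--processes without detrending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The periodic time varying AR(1) process of Bardet and Doukhan, with $\rho$-H\"older coefficients, is observed over $n$ periods after addition of an arbitrary bounded deterministic sequence. For a Gaussian noise, no estimator of the coefficients converges faster than $1/\log n$. For a centred noise of unknown law, with finite variance and tails bounded below by a power, the classical rate $n^{-\rho/(2\rho+1)}$ is reached up to a power of $\log n$. For a known Student noise with $\nu>2$ degrees of freedom, the pointwise minimax rate is exactly $\big((\log\log n)^{\nu-2}/n\big)^{\rho/(2\rho+1)}$. More generally, in a class of known, infinitely divisible Gaussian scale mixtures with polynomial tails, the classical rate is attainable if and only if the characteristic function $\varphi$ of the noise satisfies $\int_1^\infty \tau^{-2}\log\varphi(\tau)\,d\tau>-\infty$.
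\end{abstract}

\section{Introduction}

Time varying autoregressions are the basic examples of locally stationary processes, see the survey \cite{dah}. Motivated by climatic series, Bardet and Doukhan \cite{BD} gave them a known period $T$:
\begin{equation}\label{AR}
X_t=a_t\Big(\frac t{N}\Big)X_{t-1}+\xi_t,\qquad a_{t+T}\equiv a_t,\qquad 1\le t\le N=nT .
\end{equation}
For coefficients of regularity $\rho\le2$, they proved central limit theorems for a kernel estimator of $a_s(u)$, with rates up to the classical one, $n^{-\rho/(2\rho+1)}$. A feature of their work is that the noise may have heavy tails: two moments are enough when $\rho\le1$.

These theorems concern a centred process. In the application of \cite{BD} to London temperatures, a trend and a seasonal component are first removed by LOESS, and the residuals are then treated as a trajectory of \eqref{AR}. We ask how much of the rate survives if this step is omitted, or leaves an error which does not tend to zero. The observations are thus
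\begin{equation}\label{obs}
Y_t=\mu_t+X_t,\qquad |\mu_t|\le M,\qquad 1\le t\le N,
\end{equation}
and nothing else is assumed on the deterministic sequence $(\mu_t)$. It needs neither be continuous, nor periodic, nor sparse. There are as many nuisance parameters as observations, and none can be estimated consistently.

The simulations of \cite{BD} use a Gaussian noise and a Student $t(3)$ noise, and the second gives the larger errors. In model \eqref{obs} the order is reversed. With the Gaussian noise the minimax risk is at least of order $1/\log n$. With the $t(3)$ noise we show that it is exactly of order
\[
\Big(\frac{\log\log n}{n}\Big)^{\frac\rho{2\rho+1}} .
\]
Detrending can therefore be dispensed with, at the price of an iterated logarithm which no estimator avoids. This is a case of two general bounds, for a known noise law with tails of order $x^{-\nu}$, $\nu>2$. Both involve a logarithmic integral of the characteristic function. The upper bound holds for all such laws, and the lower bound for infinitely divisible Gaussian scale mixtures satisfying a negative moment condition. When the law is unknown, a second estimator loses at most a power of $\log n$.

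For centred time varying autoregressions, minimax rates go back to \cite{MPR}; heavy tailed and irregular innovations are treated in \cite{AFH} and \cite{GJ}. The results we know on dependence under an unknown trend require some smoothness of this trend, as in \cite{HVK}, or piecewise smoothness with a limited number of jumps, as in \cite{CLZ}. Periodic autoregressions with an additive white noise are studied in \cite{ZW}. For independent Gaussian errors, the cost of a rough mean in variance estimation was found in \cite{WBCL}, and \cite{Kot} obtained a logarithmic rate for a mean which is only bounded.

The idea that non-normality helps goes back to Reiers{\o}l \cite{Rei}, whose identification argument for errors in variables underlies our second estimator. The closest rate results are those of \cite{MSZ,JMS} for partially linear models. There, a non-Gaussian noise reduces the effect of a nuisance error $\epsilon$ to a higher power of $\epsilon$, which is useful when $\epsilon\to0$. Here the nuisance error stays of order one. To our knowledge, no minimax rate was available for \eqref{AR}--\eqref{obs}, even for $T=1$.

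Three further ideas are borrowed. Moment conditions which hold for every value of a nuisance parameter are those of functional differencing \cite{Bon}. Our instrument is built with Ingham's product \cite{Ing}. The lower bound combines convex duality, in the spirit of \cite{DL,PW}, with a quantitative form of the quasi-analyticity arguments of Bernstein and Beurling, see \cite{Koo}.

Section \ref{estim} defines the estimators and states the bounds. Section \ref{examples} derives the exact rates and applies them to examples. All the proofs are in Section \ref{proofs}.

\section{Minimax bounds for periodic tvAR(1) processes with an additive component}\label{estim}

\subsection{Definition and first properties of the model}

We fix the period $T\ge1$, a season $s\in\{1,\dots,T\}$, a point $u\in(0,1)$ and an amplitude $M>0$. In \eqref{AR}, $X_0=0$ and the $\xi_t$, $t\in\mathbb Z$, are i.i.d. copies of a centred variable $\xi$, with variance $\sigma^2\in(0,\infty)$ and characteristic function $\varphi$. Let $\rho>0$, $L>0$, $\alpha\in(0,1)$, and let $\ell$ be the largest integer smaller than $\rho$.

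\medskip\noindent{\bf Assumption (A$(\rho)$):} The functions $a_t:[0,1]\to\R$ satisfy:
\begin{enumerate}
\item (Periodicity) $a_{t+T}\equiv a_t$.
\item (Contractivity) $|a_t|\le\alpha$.
\item (Regularity) The derivatives of $a_t$ of orders $1,\dots,\ell$ are bounded by $L$, and $a_t^{(\ell)}$ is $(\rho-\ell)$-H\"older with constant $L$.
\end{enumerate}
For an estimator $\widehat a$ based on $(Y_1,\dots,Y_N)$, set
\[
\Risk_n(\widehat a)=\sup_{a}\ \sup_{\max_t|\mu_t|\le M}\E\,|\widehat a-a_s(u)|,\qquad \Risk_n=\inf_{\widehat a}\Risk_n(\widehat a),
\]
where $a$ ranges over the coefficients satisfying (A$(\rho)$). In $\Risk_n$ the law of the noise is fixed, and the estimator may use it. Unless otherwise stated, $c$ and $C$ are positive constants depending only on this law and on $T,u,M,\rho,L,\alpha$. We write $\asymp$ for a two-sided bound with such constants.

The estimator of \cite{BD} is not consistent in this model: for $a\equiv0$ and $\mu\equiv M$ it tends to $M^2/(M^2+\sigma^2)$. For a Gaussian noise, no estimator has a polynomial rate.

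\begin{prop}\label{gauss}
If $\xi$ is Gaussian, then $\Risk_n\ge c/\log n$ for $n$ large enough.
\end{prop}

We therefore turn to heavy tails.

\medskip\noindent{\bf Assumption (P$(\nu)$):} There exist $\nu>2$ and $c_1,c_2>0$ such that $c_1x^{-\nu}\le\P(|\xi|>x)\le c_2x^{-\nu}$ for all $x\ge1$.

\medskip\noindent Under this assumption we fix $A>3$ such that
\begin{equation}\label{annulus}
\P(3x<|\xi|\le Ax)\ge c\,x^{-\nu},\qquad x\ge1 .
\end{equation}
The decay of $\varphi$ is measured by
\[
\Psi(\tau)=\sup_{|v|\le\tau}\log\frac1{|\varphi(v)|}\in[0,\infty],\qquad \tau_j=\inf\{\tau\ge0:\ \Psi(\tau)\ge j\}\in(0,\infty],
\]
for $\tau\ge0$ and $j\ge1$. Our rates involve, for $n\ge3$, the quantities
\begin{equation}\label{Lambda}
\Lambda_n=1+\int_1^{\log n}\frac{\Psi(\tau)\wedge\log n}{\tau^2}\,d\tau,\qquad
\lambda_n=1+\int_1^{\log n}\frac{\Psi(\tau)\wedge\tau}{\tau^2}\,d\tau .
\end{equation}
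Note that $1\le\lambda_n\le\Lambda_n\le1+\log n$.

\subsection{An instrumental estimator and its rate}

Writing $a_t$ for $a_t(t/N)$, the observations satisfy
\begin{equation}\label{reg}
Y_t=a_tY_{t-1}+d_t+\xi_t,\qquad d_t=\mu_t-a_t\mu_{t-1},\qquad |d_t|\le2M .
\end{equation}
To remove $d_t$, we look for a function $h$ such that $\E h(\xi+x)$ almost vanishes for every $x$ in a fixed interval, while $\E[(\xi+x)h(\xi+x)]$ does not.

Let $g$ be an odd ${\cal C}^\infty$ function which, on $[0,\infty)$, takes values in $[0,1]$, equals $1$ on $[2,A+1]$ and vanishes outside $[1,A+2]$. Write $g(x)=\int\widehat g(\tau)e^{\ii\tau x}d\tau$. With $k=\lceil\log n\rceil$ (rounded up) and $R=K_0\Lambda_n$, define
\begin{equation}\label{h}
w(\tau)=\prod_{j=1}^k\frac{\sin(e\tau/\tau_j)}{e\tau/\tau_j},\qquad
h(x)=\int_{|\tau|<\tau_k}R\,\widehat g(R\tau)\,\frac{w(\tau)}{\varphi(\tau)}\,e^{\ii\tau x}\,d\tau ,
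\end{equation}
where a factor with $\tau_j=\infty$ equals $1$. The instrument is
\[
H_t=\1_{\{|Y_{t-2}|\le A_0\}}\,h(Y_{t-1}).
\]
The constants $A_0$ and $K_0$ are large, and are fixed in the proof. Let
\[
b=\big(\Lambda_n^{\nu-2}/n\big)^{\frac1{2\rho+1}},\qquad I=\{t\equiv s\ [T]:\ |t/N-u|\le b\},
\]
and let $U_t$ be the column vector with entries $((t/N-u)/b)^j$, $0\le j\le\ell$. Set
\[
\widehat D=\frac1{|I|}\sum_{t\in I}H_tY_{t-1}U_tU_t^\top,\qquad \widehat N=\frac1{|I|}\sum_{t\in I}H_tY_tU_t .
\]
The estimator $\widehat a_s(u)$ is the first coordinate of $\widehat D^{-1}\widehat N$, projected on $[-1,1]$. It is $0$ if $\widehat D$ is singular.

\begin{theo}\label{upper}
Let $\rho>0$ and assume (P$(\nu)$). Then, for $n$ large enough,
\[
\Risk_n\big(\widehat a_s(u)\big)\le C\Big(\frac{\Lambda_n^{\nu-2}}n\Big)^{\frac\rho{2\rho+1}} .
\]
\end{theo}

\begin{Rem}
Neither symmetry nor a density is needed. By conditioning, the bound also holds for any random sequence $(\mu_t)$ bounded by $M$ and independent of the noise.
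\end{Rem}

\subsection{A lower bound}

\noindent{\bf Assumption (G):} The law of $\xi$ is infinitely divisible. It is also the law of $\sqrt S\,Z$, where $Z$ is standard Gaussian and $S>0$ is independent of $Z$, with $\E S^{-2}<\infty$.

\begin{theo}\label{lower}
Let $\rho>0$ and assume (P$(\nu)$) and (G). Then, for $n$ large enough,
\[
\Risk_n\ge c\Big(\frac{\lambda_n^{\nu-2}}n\Big)^{\frac\rho{2\rho+1}} .
\]
If moreover $\liminf_{\tau\to\infty}\Psi(\tau)/\tau^2>0$, the same bound holds with $(\log n)^{1/7}$ in place of $\lambda_n$.
\end{theo}

\begin{Rem}
The proof shows that the additive component can hide the dependence carried by the values of the noise below a level of order $\lambda_n$. What remains is measured by $\E[\xi^2\1_{\{|\xi|>\lambda_n\}}]\asymp\lambda_n^{2-\nu}$. The instrument \eqref{h} correspondingly relies on the values of order $\Lambda_n$.
\end{Rem}

\subsection{The case of an unknown noise law}

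Suppose now that only a bound $\bar\sigma\ge\sigma$ is known. Set $\tau_*=1/\big(6M+6\bar\sigma/(1-\alpha)\big)$. In the complex space $\mathbb L^2([-\tau_*,\tau_*])$, let $\Pi_k^\perp$ be the orthogonal projection on the orthogonal complement of the polynomials of degree at most $k=\lceil\log n\rceil$. For a pair of functions $z=(\Phi,\Gamma)$, put
\begin{equation}\label{F}
P=\Pi_k^\perp\Big(\frac{-\ii\Phi'}\Phi\Big),\qquad Q=\Pi_k^\perp\Big(\frac\Gamma\Phi\Big),\qquad F(z)=\frac{\mathrm{Re}\langle Q,P\rangle}{\|P\|^2}.
\end{equation}
We project $F(z)$ on $[-1,1]$, and set $F(z)=0$ if $\Phi$ has a zero in $[-\tau_*,\tau_*]$ or if $P=0$.

Let $B=\lceil n^{\rho/(2\rho+1)}\rceil$. Split the first $B^2$ indices $t\ge uN$ of season $s$ into $B$ consecutive blocks $I_1,\dots,I_B$ of size $B$, and let $v_i=\min I_i/N$. Define
\[
\zeta_t(\tau)=\big(e^{\ii\tau Y_{t-1}},\,Y_te^{\ii\tau Y_{t-1}}\big),\qquad \bar z_i=\frac1B\sum_{t\in I_i}\zeta_t .
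\]
The estimator $\widetilde a_s(u)$ is the value at $u$ of the least squares polynomial of degree $\ell$ fitted to the points $(v_i,F(\bar z_i))$, $1\le i\le B$.

\begin{theo}\label{unknown}
Let $\rho>0$. Assume that $\sigma\le\bar\sigma$ and that $\P(|\xi|>x)\ge c_1x^{-\nu}$ for all $x\ge1$, for some $\nu>2$ and $c_1>0$. Then, for $n$ large enough,
\[
\Risk_n\big(\widetilde a_s(u)\big)\le C\,(\log n)^{8\nu}\,n^{-\frac\rho{2\rho+1}},
\]
where $C$ depends on the noise only through $\bar\sigma$, $\nu$ and $c_1$.
\end{theo}

\begin{Rem}
The estimator uses neither $\nu$ nor $c_1$. The exponent $8\nu$ has not been optimised, but some positive power of $\log n$ is necessary under these assumptions, as Section \ref{examples} shows.
\end{Rem}

\section{Exact rates and examples of noises}\label{examples}

Under (G), $\varphi(\tau)=\E e^{-S\tau^2/2}$ is positive and decreases on $[0,\infty)$, so that $\Psi=-\log\varphi$.

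\begin{cor}\label{exact}
Let $\rho>0$ and assume (P$(\nu)$) and (G).
\begin{enumerate}
\item If $\int_1^\infty\tau^{-2}\log\varphi(\tau)\,d\tau>-\infty$, then $\Risk_n\asymp n^{-\rho/(2\rho+1)}$. Otherwise $n^{\rho/(2\rho+1)}\Risk_n\to\infty$.
\item If $\varphi(\tau)\ge e^{-C\tau}$ for $\tau\ge1$, then
\[
\Risk_n\asymp\bigg(\frac1n\Big(1+\int_1^{\log n}\frac{|\log\varphi(\tau)|}{\tau^2}\,d\tau\Big)^{\nu-2}\bigg)^{\frac\rho{2\rho+1}} .
\]
\item If $\xi$ has the Student law with $\nu>2$ degrees of freedom, both assumptions hold, and
\[
\Risk_n\asymp\Big(\frac{(\log\log n)^{\nu-2}}n\Big)^{\frac\rho{2\rho+1}} .
\]
\end{enumerate}
\end{cor}

Two other noises with the same tails as the Student law behave differently.
\begin{itemize}
\item Let $S$ be the sum of a Gamma variable of shape $3$ and scale $1$, and of an independent compound Poisson variable with rate $1$ and Pareto jumps of index $\nu/2$. Then $\xi=\sqrt S\,Z$ satisfies (P$(\nu)$) and (G), and $\varphi(\tau)\ge e^{-1}(1+\tau^2/2)^{-3}$. The classical rate is reached without any loss.
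\item Let $\xi$ be the sum of a Student variable and of an independent centred Gaussian one. Both assumptions hold and $\Psi(\tau)\ge c\tau^2$. By Theorems \ref{upper} and \ref{lower}, the loss lies between two positive powers of $\log n$, even when the law is known. We do not determine its exact order.
\end{itemize}

For a climatic series such as the one of \cite{BD}, these results say that the rate does not depend on the success of the detrending step, up to logarithms, provided the innovations have polynomial tails. With Gaussian innovations, an assumption beyond boundedness of the additive component is indispensable for a polynomial rate. These are asymptotic statements, and we make no claim on finite samples.

\section{Proofs}\label{proofs}

Throughout, $n$ is large enough. Both lower bounds use Le Cam's inequality in the following form. Take two admissible coefficients whose values $a_s(u)$ differ by $\delta$, and for each of them a prior on $\{\max_t|\mu_t|\le M\}$. If the two resulting laws of $(Y_t)$ are at total variation distance $d$, then
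\begin{equation}\label{lecam}
\Risk_n\ge\delta(1-d)/2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{gauss}]
Let $\theta=M^2/(48\sigma^2\log n)$, and let $\Sigma$ be the covariance matrix of $(X_1,\dots,X_N)$ when all the coefficients equal $\theta$. Expanding $X$ in powers of $\theta$ gives, in operator norm,
\[
\|\Sigma-\sigma^2\mathrm{Id}\|\le\sigma^2\big((1-\theta)^{-2}-1\big)\le6\sigma^2\theta .
\]
Take either $a\equiv\theta$ and $\mu\sim{\cal N}(0,6\sigma^2\theta\,\mathrm{Id})$, or $a\equiv0$ and $\mu\sim{\cal N}(0,\Sigma-\sigma^2\mathrm{Id}+6\sigma^2\theta\,\mathrm{Id})$. The law of $Y$ is the same in both cases. Each $\mu_t$ has variance at most $12\sigma^2\theta$, so $\P(\max_t|\mu_t|>M)\le2Nn^{-2}\to0$. Conditioning both priors on $\max_t|\mu_t|\le M$, we get \eqref{lecam} with $\delta=\theta$ and $d\to0$.
\end{proof}

The upper bound rests on the following properties of the instrument.

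\begin{lem}\label{instrument}
Assume (P$(\nu)$) and fix $M'>0$. If $K_0$ is large enough, the function $h$ of \eqref{h} is real and bounded by $C$, and for all $|x|\le M'$,
\begin{gather}
|\E h(\xi+x)|\le C/n,\qquad \E h(\xi+x)^2\le CR^{-\nu},\label{i1}\\
cR^{1-\nu}\le\E[(\xi+x)h(\xi+x)]\le\E|(\xi+x)h(\xi+x)|\le CR^{1-\nu}.\label{i2}
\end{gather}
\end{lem}

\begin{proof}
The function $w$ is the characteristic function of a sum $V$ of independent uniform variables, with $|V|\le e\sum_{j\le k}\tau_j^{-1}$. Moreover
\[
\sum_{j\le k}\frac1{\tau_j}=\sum_{j\le k}\int_{\tau_j}^\infty\frac{d\tau}{\tau^2}\le\int_{\tau_1}^\infty\frac{\Psi(\tau)\wedge k}{\tau^2}\,d\tau\le C\Lambda_n .
\]
Indeed, the range $\tau>\log n$ contributes at most $2$, and the range $\tau<1$ at most $(\Psi(1)\wedge k)/\tau_1\le C\Lambda_n$. We take $K_0$ so large that $|V|\le R/4$, $M'\le R/4$ and $R\ge4$. The constants below do not depend on $K_0$.

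The $j$-th factor of $w(\tau)$ has modulus at most $1/e$ when $|\tau|\ge\tau_j$, and $|\varphi(\tau)|>e^{-j-1}$ when $|\tau|<\tau_{j+1}$. Hence
\begin{equation}\label{wphi}
|w(\tau)|\le e|\varphi(\tau)|\ \text{ if }|\tau|<\tau_k,\qquad |w(\tau)|\le e^{-k}\le1/n\ \text{ if }|\tau|\ge\tau_k .
\end{equation}
Thus $|h|\le e\int|\widehat g|$, and $h$ is real by Hermitian symmetry. Set
\[
g_R(y)=\E\,g\Big(\frac{y+V}R\Big)=\int R\,\widehat g(R\tau)w(\tau)e^{\ii\tau y}d\tau .
\]
This function vanishes outside $E=\{3R/4\le|y|\le(A+3)R\}$. It satisfies $yg_R(y)\ge0$ and $|g_R^{(j)}|\le C_jR^{-j}$, and $|g_R(y)|=1$ for $9R/4\le|y|\le(A+3/4)R$. For $|x|\le M'$ we have $g_R(x)=0$, so
\[
\E h(\xi+x)=\int_{|\tau|<\tau_k}R\,\widehat g(R\tau)w(\tau)e^{\ii\tau x}d\tau=-\int_{|\tau|\ge\tau_k}R\,\widehat g(R\tau)w(\tau)e^{\ii\tau x}d\tau .
\]
By \eqref{wphi} this is $O(1/n)$.

We now compare $h$ with $g_R$. Let $\beta=\nu-1/2$, so that $\E|\xi|^\beta<\infty$. Inverting the Taylor expansion of $\varphi$ at $0$ gives a polynomial $q(\tau)=1+\sum_{1\le j<\beta}q_j(\ii\tau)^j$ with $|1-\varphi(\tau)q(\tau)|\le C|\tau|^\beta$. This bound holds on all of $\R$, since $\deg q<\beta$. By \eqref{wphi},
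\begin{align*}
\Big\|h-g_R-\sum_{1\le j<\beta}q_jg_R^{(j)}\Big\|_\infty
&\le\int R|\widehat g(R\tau)|\Big(e\,|1-\varphi(\tau)q(\tau)|+\frac{|q(\tau)|}n\Big)d\tau\\
&\le C(R^{-\beta}+n^{-1}).
\end{align*}
As $R=O(\log n)$, it follows that
\[
|h-g_R|\le CR^{-1}\1_E+CR^{1/2-\nu}.
\]
For $|x|\le M'$ we have $\P(\xi+x\in E)\le\P(|\xi|\ge R/2)\le CR^{-\nu}$. This gives the second bound in \eqref{i1}, and also
\[
\E|(\xi+x)(h-g_R)(\xi+x)|\le CR^{1/2-\nu}.
\]
Finally, the non-negative variable $(\xi+x)g_R(\xi+x)$ has an expectation of order exactly $R^{1-\nu}$, by \eqref{annulus} and the bound on $\P(\xi+x\in E)$. Enlarging $K_0$ gives \eqref{i2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let ${\cal F}_t=\sigma(\xi_j,\ j\le t)$. We have $|I|\asymp nb$. By convergence of Riemann sums, $|I|^{-1}\sum_{t\in I}U_tU_t^\top\ge2\kappa\,\mathrm{Id}$ for some $\kappa>0$ depending only on $\ell$. Also $|U_t|^2\le\ell+1$.

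\medskip\noindent{\bf 1/ The denominator.} We have $|X_t|\le\sum_{j\ge0}\alpha^j|\xi_{t-j}|$. The right side is a stationary sequence with mean at most $\sigma/(1-\alpha)$ and summable covariances. By Chebyshev's inequality, with probability at least $1-C/|I|$,
\[
\frac1{|I|}\sum_{t\in I}|Y_{t-2}|\le M_1:=M+1+\frac\sigma{1-\alpha}.
\]
Choose $A_0=(\ell+1)M_1/\kappa$. On this event, the proportion of $t\in I$ with $|Y_{t-2}|>A_0$ is at most $\kappa/(\ell+1)$, and therefore
\begin{equation}\label{gram}
\frac1{|I|}\sum_{t\in I}\1_{\{|Y_{t-2}|\le A_0\}}U_tU_t^\top\ge\kappa\,\mathrm{Id}.
\end{equation}
When $|Y_{t-2}|\le A_0$, equation \eqref{reg} gives $Y_{t-1}=\xi_{t-1}+x_t$, where $x_t$ is ${\cal F}_{t-2}$-measurable and $|x_t|\le M':=A_0+2M$. We apply Lemma \ref{instrument} with this $M'$, conditionally on ${\cal F}_{t-2}$.

Let $D^\circ$ be obtained from $\widehat D$ by replacing $H_tY_{t-1}$ with $\E[H_tY_{t-1}|{\cal F}_{t-2}]$. By \eqref{i2}, the event \eqref{gram} implies $D^\circ\ge cR^{1-\nu}\mathrm{Id}$. The matrix $\widehat D-D^\circ$ is an average of martingale increments with bounded second moments, so $\E\|\widehat D-D^\circ\|^2\le C/|I|$. Hence
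\begin{equation}\label{inverse}
\|\widehat D^{-1}\|\le CR^{\nu-1}\quad\text{with probability at least }1-CR^{2\nu-2}/|I| .
\end{equation}

\noindent{\bf 2/ The numerator.} Let $\vartheta=(a_s^{(j)}(u)b^j/j!)_{0\le j\le\ell}$, so that $|a_t-U_t^\top\vartheta|\le Lb^\rho$ for $t\in I$. By \eqref{reg},
\[
\widehat N-\widehat D\vartheta=\frac1{|I|}\sum_{t\in I}U_tH_t\Big(Y_{t-1}(a_t-U_t^\top\vartheta)+\xi_t+d_t\Big).
\]
The first term has $\mathbb L^1$ norm at most $CR^{1-\nu}b^\rho$, by \eqref{i2}. Each of the sequences $H_t\xi_t$ and $d_t(H_t-\E[H_t|{\cal F}_{t-2}])$ consists of martingale increments with variances at most $CR^{-\nu}$. Also $|\E[H_t|{\cal F}_{t-2}]|\le C/n$ by \eqref{i1}. Thus
\[
\E|\widehat N-\widehat D\vartheta|\le C\big(R^{1-\nu}b^\rho+R^{-\nu/2}|I|^{-1/2}+n^{-1}\big).
\]
The error of $\widehat a_s(u)$ never exceeds $2$. With \eqref{inverse} we obtain
\[
\E|\widehat a_s(u)-a_s(u)|\le C\Big(b^\rho+\Big(\frac{R^{\nu-2}}{nb}\Big)^{1/2}+\frac{R^{\nu-1}}n+\frac{R^{2\nu-2}}{nb}\Big).
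\]
The first two terms are of the announced order. The last two are negligible, since $R=O(\log n)$ and $nb$ grows like a power of $n$.
\end{proof}

We now prepare the lower bound, and assume (P$(\nu)$) and (G) in the next three lemmas. Let $r_n=\lambda_n$, or $r_n=(\log n)^{1/7}$ in the second case of Theorem \ref{lower}. Let $M_0=M/2$ and let $\eps$ be uniform on $[-M_0,M_0]$, independent of $\xi$. Denote by $f$ and $p$ the densities of $\xi$ and $\xi+\eps$.

The density $f$ is even, bounded, positive and non-increasing on $[0,\infty)$. Together with (P$(\nu)$) and \eqref{annulus}, this gives $f(y)\asymp p(y)\asymp(1+|y|)^{-\nu-1}$. Consequently
\begin{equation}\label{shift}
f(y-x)\le C(1+|x|)^{\nu+1}p(y),\qquad x,y\in\R .
\end{equation}
The next lemma shows that an instrument whose mean is very small on $[-M_0,M_0]$ has a small mean on a much larger interval. In Lemmas \ref{propag} and \ref{hide}, $\eta\in(0,1)$ is fixed and the constants may depend on it.

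\begin{lem}\label{propag}
There exist $c>0$ and $r_*$ with the following property. Suppose that $r_n\ge r_*$. Let $h$ be any real function with $\int h^2p\le1$, and let $G(x)=\E h(\xi+x)$. If $\E|G(\eps)|\le\sigma n^{-\eta}$, then
\[
|G(x)|\le r_n^{-\nu}\qquad\text{for }|x|\le M_0+cr_n .
\]
\end{lem}

\begin{proof}
Note that $r_n\ge r_*$ forces $n$ to be large. We work on $J=\{|x|\le2M_0(1+r_n)\}$. By \eqref{shift}, $\E h(\xi+x)^2\le K^2$ on $J$, with $K=Cr_n^{(\nu+1)/2}\ge1$.

\medskip\noindent{\bf 1/ Approximation by smooth functions.} For $j\ge1$ let $s_j=j/\tau_j^2$. Since
\[
e^{-j}=\varphi(\tau_j)\ge\P(S<s_j)\,e^{-s_j\tau_j^2/2},
\]
we have $\P(S<s_j)\le e^{-j/2}$. Set $G_j(x)=\E[h(\xi+x)\1_{\{S\ge s_j\}}]$. Differentiating the Gaussian density gives
\[
G_j^{(i)}(x)=\E\big[h(\xi+x)\1_{\{S\ge s_j\}}S^{-i/2}\mathrm{He}_i(Z)\big],
\]
where $\mathrm{He}_i$ is the Hermite polynomial, with $\E\,\mathrm{He}_i(Z)^2=i!$. These expectations converge absolutely and are locally bounded in $x$, so Fubini's theorem justifies the differentiation. By the Cauchy--Schwarz inequality and $i!\le j^i$, we have on $J$
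\begin{equation}\label{approx}
|G-G_j|\le Ke^{-j/4},\qquad |G_j^{(i)}|\le K\tau_j^i\quad(1\le i\le j).
\end{equation}

\noindent{\bf 2/ One extrapolation step.} Let $j=16i$, $c_3=e^{-5}/16$, $x\le M_0(1+r_n)$ and $0<\delta\le\min(x,c_3j/\tau_j)$. We claim that
\begin{equation}\label{step}
\sup_{[-x,x]}|G|\le Ke^{-j/4}\quad\Longrightarrow\quad\sup_{[-x-\delta,x+\delta]}|G|\le Ke^{-i/4}.
\end{equation}
Let $q$ be the Taylor polynomial of $G_j$ at $x$, of degree $i-1$. By \eqref{approx}, on $[x-\delta,x+\delta]$,
\[
|G_j-q|\le K(\tau_j\delta)^i/i!\le K(e\tau_j\delta/i)^i\le Ke^{-4i}.
\]
Hence $|q|\le3Ke^{-4i}$ on $[x-\delta,x]$. By the extremal property of Chebyshev polynomials, $|q|$ is at most $(3+\sqrt8)^{i-1}\le6^{i-1}$ times this bound on $[x,x+\delta]$. On that interval,
\[
|G|\le Ke^{-4i}(2+3\cdot6^{i-1})\le Ke^{-i/4}.
\]
The left end is treated in the same way, which proves \eqref{step}.

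\medskip\noindent{\bf 3/ Iteration.} Differentiating as in part 1 and using $\E S^{-1}<\infty$, we see that $G$ is $C$-Lipschitz on $[-M_0,M_0]$. The assumption on $\E|G(\eps)|$ then gives $|G|\le Cn^{-\eta/2}\le n^{-\eta/4}$ on this interval. So the premise of \eqref{step} holds with $x=M_0$ and $j=16^{m_1}$, where $m_1$ is the largest integer such that $16^{m_1}\le\eta\log n$.

Let $m_0$ be the smallest non-negative integer such that $K\exp(-16^{m_0}/4)\le r_n^{-\nu}$. Then $m_0=O(\log\log r_n)$. We apply \eqref{step} repeatedly, and stop as soon as $j=16^{m_0}$ or $x\ge M_0(1+r_n)$. In the latter case the lemma is proved, so it remains to bound the total gain in the former.

Suppose first that $r_n=\lambda_n$. Put $t_j=j\vee\tau_j$ and use the steps $\delta=(c_3\wedge M_0)\,j/t_j$. Since $\Psi(\tau)\wedge\tau\le1+\#\{j:\ t_j\le\tau\}$, and since $t_j\ge j$ is non-decreasing in $j$,
\[
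\lambda_n\le2+\sum_{j\le\log n}\frac1{t_j}\le C+\sum_{j<16^{m_1+1}}\frac1{t_j}\le C+15\sum_{m=0}^{m_1}\frac{16^m}{t_{16^m}} .
\]
Each term of the last sum is at most $1$. The terms with $m\le m_0$ thus contribute $O(\log\log\lambda_n)$. If $r_*$ is large, it follows that $m_1>m_0$ and that the steps add up to at least $c\lambda_n$.

Suppose now that $r_n=(\log n)^{1/7}$ and $\tau_j\le C\sqrt j$. Use the steps $\delta=x$. The value $M_0(1+r_n)$ is reached after at most $1+\log_2(1+r_n)$ doublings. During these steps $j\ge c\,r_n^{-4}\log n=cr_n^3$. Hence $j>16^{m_0}$ and $c_3j/\tau_j\ge cr_n^{3/2}\ge x$, so all the steps are allowed.
\end{proof}

By duality, the noise $\xi$ can then be almost imitated by a function of $\eps$, for an observer who only sees $\xi+\eps$.

\begin{lem}\label{hide}
There is a measurable function $v_n:[-M_0,M_0]\to[-n^\eta,n^\eta]$ such that $m_n(y)=\E[\xi-v_n(\eps)\,|\,\xi+\eps=y]$ satisfies
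\[
\int m_n^2\,p\le C\,r_n^{2-\nu}.
\]
\end{lem}

\begin{proof}
If $r_n$ is below a fixed constant, take $v_n=0$. Assume now that $r_n$ is large. The functions $y\mapsto\E[\xi-v(\eps)|\xi+\eps=y]$, with $|v|\le n^\eta$, form a convex and weakly compact subset of $\mathbb L^2(p)$. Let $m_n$ be its element of smallest norm. We may assume $m_n\ne0$, and we set $h=m_n/\|m_n\|$ and $G(x)=\E h(\xi+x)$. By minimality,
\[
\|m_n\|\le\E[(\xi-v(\eps))h(\xi+\eps)]\qquad\text{whenever }|v|\le n^\eta .
\]
The choice $v=n^\eta\,\mathrm{sign}(G)$ gives
\begin{equation}\label{dual}
\|m_n\|+n^\eta\,\E|G(\eps)|\le\E[\xi h(\xi+\eps)]\le\sigma .
\end{equation}
So Lemma \ref{propag} applies, and $|G|\le r_n^{-\nu}$ on $[-M_0-R,M_0+R]$, where now $R=cr_n$.

Let $\sigma_0^2$ be the Gaussian variance and $\pi$ the symmetric L\'evy measure of $\xi$, so that $\sigma_0^2+\int y^2\pi(dy)=\sigma^2$. Write $\xi=\xi'+\xi''$ with independent symmetric terms, where $\xi''$ is the compound Poisson variable made of the jumps of modulus larger than $R$. We bound the contributions of $\xi''$ and $\xi'$ to \eqref{dual} separately.

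Given that some jump exceeds $x$ in modulus, $\xi$ is the sum of such a jump and of an independent symmetric variable. Hence $\P(|\xi|>x)\ge\frac12(1-e^{-\pi(|y|>x)})$, and $\pi(|y|>x)\le Cx^{-\nu}$ for large $x$. Therefore
\begin{equation}\label{big}
|\E[\xi''h(\xi+\eps)]|\le\Big(\int_{|y|>R}y^2\pi(dy)\Big)^{1/2}\le CR^{1-\nu/2}.
\end{equation}
Differentiating the L\'evy--Khintchine formula for $\xi'$ gives
\[
\E\big[\xi'e^{\ii\tau(\xi+\eps)}\big]=\Big(\ii\sigma_0^2\tau+\int_{|y|\le R}y(e^{\ii\tau y}-1)\pi(dy)\Big)\,\E e^{\ii\tau(\xi+\eps)} .
\]
By uniqueness of Fourier transforms, for almost every $x$,
\[
\E[\xi'|\xi+\eps=x]\,p(x)=-\sigma_0^2p'(x)-\int_{|y|\le R}y\int_0^yp'(x-z)\,dz\,\pi(dy).
\]
Here $p'(x)=(f(x+M_0)-f(x-M_0))/(2M_0)$, so that
\[
-\int h(x)p'(x-z)\,dx=\frac{G(z+M_0)-G(z-M_0)}{2M_0}.
\]
This is at most $r_n^{-\nu}/M_0$ in modulus for $|z|\le R$. Fubini's theorem applies by \eqref{shift}, and yields $|\E[\xi'h(\xi+\eps)]|\le\sigma^2r_n^{-\nu}/M_0$. With \eqref{dual} and \eqref{big}, we get $\|m_n\|\le Cr_n^{1-\nu/2}$.
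\end{proof}

\begin{lem}\label{kl}
Let $q\in[2,4]$, and let $\Delta$ be independent of $(\xi,\eps)$. The Kullback--Leibler divergence of the law of $\xi+\eps+\Delta$ from that of $\xi+\eps$ is at most $C\big((\E\Delta)^2+\E|\Delta|^q\big)$.
\end{lem}

\begin{proof}
Adding $\eps$ and mixing over $S$ can only decrease the divergence. Since $\E S^{-1}$ and $\E S^{-q/2}$ are finite, it suffices by scaling to bound $\KL(Z+\Delta\,\|\,Z)$, with a universal constant.

Let $\omega=\E|\Delta|^q$. If $\omega>1/2$, convexity gives $\KL\le\E\Delta^2/2\le C\omega$. Otherwise, let $\Delta_1,\Delta_2$ be independent, with the law of $\Delta$ given $|\Delta|\le1$. The conditioning event has probability at least $1/2$. By convexity,
\[
\KL(Z+\Delta\,\|\,Z)\le\KL(Z+\Delta_1\,\|\,Z)+\tfrac12\E[\Delta^2\1_{\{|\Delta|>1\}}].
\]
The last term is at most $\omega$. The first one is at most the $\chi^2$ divergence
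\[
\E e^{\Delta_1\Delta_2}-1\le(\E\Delta_1)^2+(\E\Delta_1^2)^2 .
\]
We conclude with $|\E\Delta_1|\le2(|\E\Delta|+\omega)$ and $(\E\Delta_1^2)^2\le\E|\Delta_1|^q\le2\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $q\in(2,\nu\wedge4)$ and $\eta=(q-2)\rho/(4q(\rho+1))$. Let $b=c_0(r_n^{\nu-2}/n)^{1/(2\rho+1)}$, where $c_0\in(0,1]$ is chosen below. Then $b^\rho\le n^{-\rho/(2\rho+2)}$, and so
\begin{equation}\label{small}
b^\rho n^\eta\to0,\qquad b^{2\rho}+b^{(q-2)\rho}n^{q\eta}=o(r_n^{2-\nu}).
\end{equation}
Let $\chi$ be a ${\cal C}^\infty$ function supported by $[-1,1]$, with $\chi(0)>0$. After multiplying it by a small constant, the function $b^\rho\chi((\cdot-u)/b)$ satisfies (A$(\rho)$). Let $(\eps_t)$ be i.i.d. copies of $\eps$, independent of the noise. We compare two hypotheses.
\begin{itemize}
\item Under $\P_0$, all the coefficients vanish and $\mu_t=\eps_t$. The $Y_t$ are then i.i.d. with density $p$.
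\item Under $\P_1$, $a_s=b^\rho\chi((\cdot-u)/b)$ and the other seasons have zero coefficients. With $\theta_t=a_t(t/N)$ and $v_n$ from Lemma \ref{hide}, we set $\mu_t=\eps_t-\theta_tv_n(\eps_{t-1})$. By \eqref{small}, $|\mu_t|\le M$.
\end{itemize}
Under $\P_1$,
\[
Y_t=\xi_t+\eps_t+\Delta_t,\qquad\Delta_t=\theta_t\big(X_{t-1}-v_n(\eps_{t-1})\big),
\]
and $(\xi_t,\eps_t)$ is independent of $(\Delta_t,Y_1,\dots,Y_{t-1})$. The chain rule and Lemma \ref{kl} give
\[
\KL(\P_1\|\P_0)\le C\sum_t\Big(\E\big(\E[\Delta_t|Y_1,\dots,Y_{t-1}]\big)^2+\E|\Delta_t|^q\Big).
\]
The variables $Y_1,\dots,Y_{t-1}$ are functions of $\xi_{t-1}+\eps_{t-1}$ and of $(\xi_j,\eps_j)_{j\le t-2}$. Given these latter variables, the expectation of $\Delta_t$ is
\[
\theta_t\big(m_n(\xi_{t-1}+\eps_{t-1})+\theta_{t-1}X_{t-2}\big).
\]
The moments $\E|X_t|^q$ are bounded, $|\theta_t|\le Cb^\rho$, and at most $3nb$ of the $\theta_t$ are non-zero. By Jensen's inequality, Lemma \ref{hide} and \eqref{small},
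\[
\KL(\P_1\|\P_0)\le Cnb\big(b^{2\rho}r_n^{2-\nu}+b^{4\rho}+b^{q\rho}n^{q\eta}\big)\le Cnb^{2\rho+1}r_n^{2-\nu}=Cc_0^{2\rho+1},
\]
with $C$ independent of $c_0$. For $c_0$ small this is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. Then \eqref{lecam} gives $\Risk_n\ge\chi(0)b^\rho/4$.
\end{proof}

For Theorem \ref{unknown}, we first show that a heavy tail keeps the logarithmic derivative of a characteristic function away from polynomials. From now until the end of the proof of that theorem, the constants depend on the noise only through $\bar\sigma,\nu,c_1$.

\begin{lem}\label{poly}
Under the assumptions of Theorem \ref{unknown}, let $W=\sum_{j\ge0}\gamma_j\xi_{-j}$ with $\gamma_0=1$ and $|\gamma_j|\le\alpha^j$. Its characteristic function $\varphi_W$ satisfies $|\varphi_W|\ge5/6$ on $[-\tau_*,\tau_*]$, and
\[
\epsilon_k:=\|\Pi_k^\perp(\varphi_W'/\varphi_W)\|\ge ck^{-4\nu}.
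\]
\end{lem}

\begin{proof}
The first claim follows from $|\varphi_W(\tau)-1|\le|\tau|\bar\sigma/(1-\alpha)$. It implies $\epsilon_k\le C$.

Let $W^*$ be the difference of two independent copies of $W$. Its characteristic function is $|\varphi_W|^2=e^\psi$, with $\psi'=2\,\mathrm{Re}(\varphi_W'/\varphi_W)$. By integration, there is a real polynomial $q$ of degree at most $k+1$ with $|\psi-q|\le C\epsilon_k$ on $[-\tau_*,\tau_*]$. In particular $|q|\le C$ there. Markov's inequality for the derivatives of a polynomial then gives $|(e^q)^{(2j)}|\le Ck^{4j}$, where $j=\lceil\nu\rceil$.

Take the central difference of $e^\psi$ at $0$, of order $2j$ and step $\delta\le\tau_*/j$. We obtain
\[
\E\big(2\sin(\delta W^*/2)\big)^{2j}\le C\big((\delta k^2)^{2j}+\epsilon_k\big).
\]
Now average over $\delta\in[0,\delta_0]$, with $\delta_0=c_4k^{-4}$ and $c_4\le1$. The left side becomes at least $c\,\P(|W^*|\ge1/\delta_0)$. This is at least $c\delta_0^\nu$, because $W^*$ is the sum of $\xi_0$ and of an independent centred variable with bounded variance. On the right side, $(\delta_0k^2)^{2j}\le(c_4k^{-2})^{2\nu}=c_4^\nu\delta_0^\nu$. For $c_4$ small enough we conclude that $\epsilon_k\ge c\delta_0^\nu$.
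\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
We view $\zeta_t$ as an element of the real Hilbert space ${\cal H}=H^1\times\mathbb L^2$ of pairs of complex functions on $[-\tau_*,\tau_*]$. Recall that the Sobolev norm of $H^1$ dominates the uniform norm. Put $\kappa_n=(\log n)^{-4\nu}$.

\medskip\noindent{\bf 1/ Freezing the coefficients.} Fix a block $I_i$. Let $\gamma_j=\prod_{l=1}^ja_{s-l}(v_i)$, let $W$ be as in Lemma \ref{poly}, and let $W_t=\sum_{j\ge0}\gamma_j\xi_{t-1-j}$. For $t\in I_i$ and $j<t-1$, the coefficients of $\xi_{t-1-j}$ in $X_{t-1}$ and in $W_t$ differ by at most $Cj\alpha^{j-1}((B+j)/n)^{\rho\wedge1}$. Since $t\ge uN$ and $(B/n)^{\rho\wedge1}\le C/B$, the pair $(X_{t-1},X_t)$ is within $C/B$ of $(W_t,a_s(v_i)W_t+\xi_t)$ in $\mathbb L^2$.

By the Cauchy--Schwarz inequality, $\|\E\bar z_i-z_i^\circ\|_{\cal H}\le C/B$, where $z_i^\circ=(\Phi^\circ,\Gamma^\circ)$ is given by
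\begin{gather*}
\Phi^\circ=\varphi_Wg_0,\qquad\Gamma^\circ=-\ii\,a_s(v_i)\varphi_W'g_0+\varphi_Wg_1,\\
g_0(\tau)=\frac1B\sum_{t\in I_i}e^{\ii\tau\mu_{t-1}},\qquad g_1(\tau)=\frac1B\sum_{t\in I_i}\mu_te^{\ii\tau\mu_{t-1}} .
\end{gather*}

\noindent{\bf 2/ Removing the additive component.} On the complex disc $|\tau|\le3\tau_*$, we have $|g_0-1|\le e^{1/2}-1<2/3$. The functions $g_0'/g_0$ and $g_1/g_0$ are thus holomorphic and bounded by $C$ on this disc. On $[-\tau_*,\tau_*]$ they are within $C3^{-k}\le C/n$ of their Taylor polynomials of degree $k$.

Let $P^\circ,Q^\circ$ be the functions \eqref{F} for $z_i^\circ$. By what precedes and Lemma \ref{poly},
\[
\|Q^\circ-a_s(v_i)P^\circ\|\le C/n,\qquad\|P^\circ\|\ge c\kappa_n .
\]
In particular $|F(z_i^\circ)-a_s(v_i)|\le C/(n\kappa_n)$.

Since $|\Phi^\circ|\ge1/4$ and $\|z_i^\circ\|_{\cal H}\le C$, the map $z\mapsto(P,Q)$ has first and second derivatives bounded by $C$ on a ball of fixed radius around $z_i^\circ$. The ratio in \eqref{F} is homogeneous of degree $0$ in $(P,Q)$. On a ball of radius $c\kappa_n$, its first and second derivatives in $z$ are therefore bounded by $C\kappa_n^{-1}$ and $C\kappa_n^{-2}$, and it stays in $(-1,1)$. Outside this ball we only use $|F|\le1$. We obtain a linear form ${\cal L}_i$, with $\|{\cal L}_i\|\le C/\kappa_n$, such that for every $z\in{\cal H}$,
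\begin{equation}\label{taylor}
|F(z)-F(z_i^\circ)-{\cal L}_i(z-z_i^\circ)|\le C\kappa_n^{-2}\|z-z_i^\circ\|_{\cal H}^2 .
\end{equation}

\noindent{\bf 3/ Covariances.} Let $t'\le t-2$. Denote by a star the variables computed after replacing $\xi_j$ with $0$ for all $j\le t'$. Then $\zeta_t^*$ is independent of $\zeta_{t'}$, and
\[
\|\zeta_t-\zeta_t^*\|_{\cal H}\le C\big(1+|Y_{t-1}^*|+|Y_t^*|\big)\big(|X_{t-1}-X_{t-1}^*|+|X_t-X_t^*|\big).
\]
The two factors are independent, so $\E\|\zeta_t-\zeta_t^*\|_{\cal H}^2\le C\alpha^{2(t-t')}$. As $\E\|\zeta_t\|_{\cal H}^2\le C$, the covariances of the $\zeta_t$ decay geometrically, both for the scalar product of ${\cal H}$ and for linear forms of norm one. In particular $\E\|\bar z_i-z_i^\circ\|_{\cal H}^2\le C/B$.

\medskip\noindent{\bf 4/ Conclusion.} The points $v_i$ are equally spaced, and $n(v_i-u)/B^2=(i-1)/B+O(B^{-2})$. Hence $\widetilde a_s(u)=\sum_i\omega_iF(\bar z_i)$, with deterministic weights $|\omega_i|\le C/B$ which reproduce polynomials of degree $\ell$. Consequently
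\[
\Big|\sum_i\omega_ia_s(v_i)-a_s(u)\Big|\le C(B^2/n)^\rho\le C/B .
\]
The variable $\sum_i\omega_i{\cal L}_i(\bar z_i-z_i^\circ)$ has a mean at most $C/(\kappa_nB)$ in modulus, by part 1. It involves $B^2$ terms $\zeta_t$, through linear forms of norm at most $C/(\kappa_nB^2)$. By part 3, its variance is at most $C/(\kappa_nB)^2$. Finally, each remainder in \eqref{taylor} has an expectation at most $C/(\kappa_n^2B)$. Adding these bounds to that of part 2 gives $\E|\widetilde a_s(u)-a_s(u)|\le C/(\kappa_n^2B)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
If $\int_1^\infty\tau^{-2}\Psi(\tau)\,d\tau<\infty$, then $\Lambda_n$ is bounded, and Theorems \ref{upper} and \ref{lower} give the classical rate. Conversely, suppose that $\lambda_n$ is bounded. By monotonicity,
\[
\frac{\Psi(\tau)\wedge\tau}\tau\le\int_\tau^\infty\frac{\Psi(v)\wedge v}{v^2}\,dv\longrightarrow0\qquad(\tau\to\infty).
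\]
So $\Psi(\tau)<\tau$ for large $\tau$, and $\int_1^\infty\tau^{-2}\Psi(\tau)\,d\tau<\infty$. If this integral diverges, we thus have $\lambda_n\to\infty$, and item 1 follows from Theorem \ref{lower}.

If $\Psi(\tau)\le C\tau$ for $\tau\ge1$, both quantities in \eqref{Lambda} are of the order of $1+\int_1^{\log n}\tau^{-2}\Psi(\tau)\,d\tau$. This proves item 2.

The Student law satisfies (P$(\nu)$). It is the Gaussian scale mixture with $S=\nu/\chi^2_\nu$, for which $\E S^{-2}<\infty$, and it is infinitely divisible for every number of degrees of freedom \cite{Gro}. Its characteristic function is proportional to $|\tau|^{\nu/2}K_{\nu/2}(\sqrt\nu|\tau|)$, where $K_{\nu/2}$ is the modified Bessel function of the second kind. Hence $\Psi(\tau)/\tau\to\sqrt\nu$, and the integral in item 2 is equivalent to $\sqrt\nu\log\log n$.
\end{proof}

\end{document}
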